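\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[mathscr]{eucal}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\NC{\mathscr{NC}}
\def\PP{\mathscr{P}}
\def\EE{\mathbb{E}}
\def\ii{\mathrm{i}}
\def\one{\mathbf{1}}
\def\le{\leqslant}
\def\ge{\geqslant}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{\bf\Large Bounds on the uniform distance from monotone set functions\\ to $k$-additive ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the worst uniform error made in replacing a normalized capacity on $n$
elements by its best $k$-additive approximation. The constant $1/2$ always gives
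an error of at most $1/2$. We find that the worst error equals $1/2$ exactly when
$k<\lfloor n/2\rfloor$, and that it is $1/2-e^{-\Theta(n)}$ when
$k=\lfloor\alpha n\rfloor$ with $\alpha\in[1/2,1)$ fixed. It still tends to $1/2$
when $n-k\ge Cn/(\log n)^{4/3}$, and it tends to $0$ when $n-k=o(\sqrt n)$; the
range in between is left open. In particular, some monotone Boolean functions
have approximate degree $n-o(n)$. We also treat approximation by $k$-additive
capacities, and the approximation of $p$-symmetric capacities.
\end{abstract}

\noindent{\bf Keywords:} M\"obius inverse, monotone set function, $k$-additive
capacity, approximate degree

\noindent AMS Classification: 05, 41, 68, 91

\section{Introduction}
A capacity on $n$ elements has about $2^n$ parameters. In decision theory it is
therefore common to replace it by a $k$-additive set function, that is, one whose
M\"obius inverse vanishes on the sets of more than $k$ elements \cite{gra97}. The
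best approximation in the least squares sense is known explicitly
\cite{haho92,gmr00}, and monotonicity makes it accurate: the mean square error is
$O(\sqrt n/k)$ (see Bshouty and Tamon \cite{bsta96}). For Boolean functions, the
least $k$ giving a prescribed \emph{uniform} error is called the approximate
degree \cite{nisz94}. The parity function has approximate degree $n$. For
monotone functions, the lower bounds we know of are Paturi's $\Omega(n)$ for the
majority function \cite{pat92}, and the bound $\lfloor n/2\rfloor$ obtained by
placing a parity function on the middle level of the lattice of subsets.

Grabisch and Miranda \cite{grmi15} determined the exact bounds of the M\"obius
inverse $m^\mu$ of a normalized capacity $\mu$ on $N=\{1,\ldots,n\}$. Their
theorem can be read as a result on uniform approximation. Indeed,
$2^{-n}|m^\mu(N)|$ is the uniform distance from $\mu$ to the $(n-1)$-additive set
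functions. The largest value of this distance is therefore
\begin{equation}\label{eq:gm}
2^{-n}\binom{n-1}{\lfloor (n-1)/2\rfloor}\sim\frac1{\sqrt{2\pi n}},
\end{equation}
and it is reached by a symmetric capacity. So the top level of the M\"obius
inverse can always be removed at a negligible cost. We ask how many levels can be
removed. Symmetric capacities suggest that any $o(n)$ levels can, and that
removing a small fixed fraction of the levels costs little. We show that both
guesses are wrong. There are $\{0,1\}$-valued capacities, agreeing with the
majority function outside the middle level, for which no set function of
additivity order $n-Cn/(\log n)^{4/3}$ does noticeably better than the constant
$1/2$. On the other hand, $o(\sqrt n)$ levels can always be removed.

The main step is the construction of a polynomial of degree $o(n)$ whose $L^1$
mass lies almost entirely on the middle level. It uses a random sum of
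exponentials, modelled on Derrida's random energy model at complex temperature
\cite{der91}, together with the two-constants theorem. Combining duality with
complex analysis is an established way to study polynomials on the cube, see
Eskenazis and Ivanisvili \cite{esiv20}. Dual witnesses of the form ``parity times
a polynomial of low degree'' are also standard, see, e.g., \cite{bmtw19}. Other
failures of $L^2$ behaviour below the exponent $2$ have appeared recently, for the
Gaussian Bernstein--Markov inequality in $L^1$ \cite{cclz26} and for heat
smoothing \cite{heat26}; we do not use them.

\section{Preliminaries}
A \textit{normalized capacity} on $N$ is a map $\mu:2^N\to[0,1]$, nondecreasing
for inclusion, with $\mu(\varnothing)=0$ and $\mu(N)=1$. These maps form a
polytope $\NC(N)$, whose vertices are $\{0,1\}$-valued \cite{sta86}. A capacity is
\textit{symmetric} if $\mu(B)$ depends only on $|B|$. The symmetric normalized
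capacities are the convex combinations of $\mu_0,\ldots,\mu_{n-1}$, where
\[
\mu_j(B)=\one[\,|B|>j\,].
\]
For $n\ge2$, a \textit{middle-slice capacity} is a $\{0,1\}$-valued set function
equal to $0$ if $|B|<\lfloor n/2\rfloor$ and to $1$ if $|B|>\lfloor n/2\rfloor$.
It belongs to $\NC(N)$, whatever its values on the level $\lfloor n/2\rfloor$.

The M\"obius inverse of $\xi:2^N\to\mathbb R$ is
$m^\xi(A)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\xi(B)$. We say that $\xi$ is
\textit{$k$-additive}, or has \textit{degree at most $k$}, if $m^\xi(A)=0$ for
$|A|>k$. No condition is put on $\xi(\varnothing)$. Let $\PP_k$ be the space of
these functions, and put
\[
e_k(\mu)=\min_{\xi\in\PP_k}\|\mu-\xi\|_\infty,\qquad
E(n,k)=\max_{\mu\in\NC(N)}e_k(\mu)\qquad(0\le k\le n).
\]
Taking $\xi=1/2$ shows that $E(n,k)\le1/2$.

We write $\langle f,g\rangle=2^{-n}\sum_Bf(B)g(B)$, and the norms $\|\cdot\|_1$,
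$\|\cdot\|_2$ refer to the uniform probability on $2^N$. Let $x_i(B)=1$ if
$i\in B$ and $x_i(B)=-1$ otherwise. The functions $w_S=\prod_{i\in S}x_i$ form an
orthonormal basis, and $\PP_k$ is spanned by those with $|S|\le k$. Put
$\chi=w_N$, so that $\chi(B)=(-1)^{n-|B|}$. Since $\chi w_S=w_{N\setminus S}$, we
have $\PP_{n-s}^\perp=\chi\PP_{s-1}$ for $1\le s\le n$. By duality,
\begin{equation}\label{eq:dual}
e_{n-s}(\mu)=\max\{\langle\chi q,\mu\rangle:\ q\in\PP_{s-1},\ \|q\|_1\le1\}.
\end{equation}
For $s=1$ this is $2^{-n}|m^\mu(N)|$, which explains (\ref{eq:gm}).

We also need the function $X=\sum_ix_i=2|B|-n$ and the operators
\[
\partial_iq(B)=\tfrac12\big(q(B\cup\{i\})-q(B\setminus\{i\})\big),\qquad
D=\sum_i\partial_i,\qquad L=\sum_ix_i\partial_i .
\]
Note that $Lw_S=|S|w_S$. Every $q\in\PP_d$ satisfies
\begin{equation}\label{eq:known}
\|q\|_2\le e^d\|q\|_1,\qquad \|Lq\|_1\le d^2\|q\|_1 .
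\end{equation}
The first inequality is \cite[Theorem 9.22]{odo14}. The second is due to Filmus,
Hatami, Keller and Lifshitz \cite{fhkl16}, see also \cite[Theorem 4]{esiv20}.
Hoeffding's inequality gives $\Pr(|X|>t)\le2e^{-t^2/(2n)}$.

Finally, we recall the two-constants theorem \cite[Section 4.3]{ran95} for the
strip $\frac12\le\operatorname{Re}\zeta\le1$. Let $\Phi$ be entire, with
$|\Phi|\le1$ on the strip and $|\Phi|\le\kappa\le1$ on the segment
$J=\{\frac12+\ii t:|t|\le\frac12\}$. Then, for real $\tau$,
\begin{equation}\label{eq:two}
|\Phi(\tfrac34+\ii\tau)|\le\kappa^{h(\tau)},\qquad
h(\tau)=\int_{-1/2}^{1/2}\frac{dt}{\cosh 2\pi(t-\tau)}\ge e^{-2\pi|\tau|-\pi}.
\end{equation}
Here $h(\tau)$ is the harmonic measure of $J$ seen from $\frac34+\ii\tau$.
Logarithms are natural, and $\ii$ is the imaginary unit.

\section{Bounds on the distance to $k$-additive set functions}
Our main result is the following.

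\begin{theorem}\label{th:main}
Let $n\ge2$ and $0\le k\le n$.
\begin{enumerate}
\item[(i)] If $k<\lfloor n/2\rfloor$, then $E(n,k)=\frac12$. Otherwise
$E(n,k)\le\frac12-\frac{2^{-n-2}}{n+1}$.
\item[(ii)] For every $\varepsilon>0$ there is $c>0$ such that, for $n$ large
enough and $k\le(1-\varepsilon)n$,
\[
E(n,k)\ge\tfrac12-e^{-cn}.
\]
\item[(iii)] There is an absolute constant $C_0$ such that, for $n$ large enough
and $k\le n-C_0n/(\log n)^{4/3}$,
\[
E(n,k)\ge\tfrac12-e^{-\sqrt n}.
\]
\end{enumerate}
All the lower bounds are achieved by middle-slice capacities.
\end{theorem}

Part (i) is elementary and may be folklore. It shows that the exponential order
in (ii) is the right one. Table~\ref{tab:1} places the theorem beside
(\ref{eq:gm}) and the result of the next section.

\begin{table}[htb]
\begin{center}
\begin{tabular}{|l|l|}\hline
range of $k$ & $E(n,k)$\\ \hline
$k<\lfloor n/2\rfloor$ & $1/2$\\
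$k=\lfloor\alpha n\rfloor$, $\alpha\in[1/2,1)$ fixed & $1/2-e^{-\Theta(n)}$\\
$n-k\ge C_0n/(\log n)^{4/3}$ & $1/2-o(1)$\\
$n-k=o(\sqrt n)$ & $o(1)$\\
$k=n-1$ (from \cite{grmi15}) & $\sim1/\sqrt{2\pi n}$\\ \hline
\end{tabular}
\end{center}
\caption{Worst uniform error of the best $k$-additive approximation}
\label{tab:1}
\end{table}

Parts (ii) and (iii) rest on the next lemma.

\begin{lemma}\label{lem:conc}
Let $r\ge2$ be an integer and let $n$ be a positive multiple of $2r^5$. Put
\[
d=\frac{30n}{r^4},\qquad \eta=8(n+1)^3\exp\big(-ne^{-22r^3}\big).
\]
There exist a nonzero real set function $F$, vanishing outside the level
$|B|=n/2$, and a real set function $q$ of degree at most $d$, such that
$\|F-q\|_1\le\eta\|F\|_1$.
\end{lemma}

\begin{proof}
We construct a family of random set functions depending analytically on a
parameter $\zeta$. The family is bounded in $L^1$ on a strip, and is very close to
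having degree $d$ when $\zeta\in J$. By (\ref{eq:two}) it remains close far along
the strip, where its members oscillate rapidly. An average of those members will
be $F$.

\medskip\noindent\textit{Step 1: an exponential weight.}
Put
\[
a=\frac n{r^2},\quad u=\frac{n(r^3+r^2-1)}{2r^5},\quad
\lambda_1=2\artanh\frac{r^2-1}{r^3},\quad \lambda_0=2\artanh\frac1{r^3},\quad
\lambda=\lambda_0+\lambda_1 .
\]
The numbers $a$ and $u$ are integers. Since $2t\le2\artanh t\le3t$ on
$[0,\frac12]$,
\begin{equation}\label{eq:lam}
\lambda_1\le\frac3r,\qquad \frac2{r^3}\le\lambda_0\le\frac3{r^3},\qquad
\frac{\lambda_0}{\lambda}\le\frac3{2r^2}.
\end{equation}
For $A\subseteq N$ with $|A|=a$, define the set functions
\[
y_A(B)=|A\cap B|-u,\qquad z(B)=|B|-\frac n2,\qquad V_A=\lambda y_A-\lambda_0z .
\]
Let $Z=\langle e^{V_A},1\rangle$, and let $p_0$ be the uniform probability of the
event $\{y_A=z=0\}$. Neither number depends on $A$.

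Consider the probability on $2^N$ with density $e^{V_A}/Z$. Under it the elements
of $N$ belong to $B$ independently, with probability $\frac12(1+(r^2-1)r^{-3})$
for those of $A$ and $\frac12(1-r^{-3})$ for the others. Thus $|A\cap B|$ and
$|B\setminus A|$ are independent binomial variables with means $u$ and $n/2-u$. A
binomial variable with an integer mean has its mode at the mean. As $V_A=0$ on
$\{y_A=z=0\}$, it follows that
\[
(n+1)^{-2}\le p_0/Z\le1 .
\]
Under the same probability, $V_A$ has mean $0$ and $e^{-V_A}$ has mean $1/Z$. So
$Z\le1$ by Jensen's inequality. The integer $M=\lfloor1/Z\rfloor$ therefore
satisfies
\begin{equation}\label{eq:M}
MZ\le1,\qquad \frac1{2(n+1)^2}\le Mp_0\le1 .
\end{equation}

\medskip\noindent\textit{Step 2: the random functions.}
Choose sets $A_1,\ldots,A_M$ of size $a$ and signs $\epsilon_1,\ldots,\epsilon_M$,
all uniformly and independently. Call $\Omega$ the resulting finite probability
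space. For $\zeta\in\mathbb C$ and $\theta\in\mathbb R$, put
\[
g_{A,\zeta,\theta}=\exp(\zeta V_A+\ii\theta z),\qquad
G_{\zeta,\theta}=\sum_{j=1}^M\epsilon_j\,g_{A_j,\zeta,\theta},\qquad
F=\sum_{j=1}^M\epsilon_j\one[y_{A_j}=z=0].
\]
We view $G_{\zeta,\theta}$ and $F$ as elements of the complex space
$L^1(\Omega\times2^N)$, with norm $\|f\|=\EE\|f\|_1$. Let $W$ be the subspace of
those $f$ which have degree at most $d$ at every point of $\Omega$.

Fix $B$ with $|B|=n/2$. By symmetry, the probability that $y_{A_j}(B)=0$ does not
depend on $B$. It equals $p_0/\Pr(z=0)$, which is at least $p_0$. By
(\ref{eq:M}), at least one $j$ satisfies $y_{A_j}(B)=0$ with probability at least
$1-e^{-Mp_0}\ge Mp_0/2$. In that case the signs give $|F(B)|\ge1$ with probability
at least $1/2$. Since $\Pr(z=0)\ge1/(n+1)$, we get
\begin{equation}\label{eq:F}
\|F\|\ge\frac1{8(n+1)^3}.
\end{equation}

\medskip\noindent\textit{Step 3: a bound on the strip.}
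Let $\sigma=\operatorname{Re}\zeta\in[\frac12,1]$. Averaging over the signs only,
and using $1/\sigma\le2$, we have at every $B$
\[
\EE_\epsilon|G_{\zeta,\theta}|\le\Big(\sum_je^{2\sigma V_{A_j}}\Big)^{1/2}
\le\Big(\sum_je^{V_{A_j}}\Big)^{\sigma}.
\]
By concavity of $t\mapsto t^\sigma$ and (\ref{eq:M}),
\begin{equation}\label{eq:strip}
\|G_{\zeta,\theta}\|\le(MZ)^\sigma\le1 .
\end{equation}

\medskip\noindent\textit{Step 4: a bound on the segment.}
Let $\zeta\in J$ and $|\theta|\le5/r^2$. Then $g=g_{A,\zeta,\theta}$ satisfies
$\|g\|_2^2=Z$, and is a constant multiple of
\[
\prod_{i\in N}\Big(\cosh\frac{b_i}2+x_i\sinh\frac{b_i}2\Big),\qquad
b_i=\begin{cases}\zeta\lambda_1+\ii\theta,&i\in A,\\
-\zeta\lambda_0+\ii\theta,&i\notin A.\end{cases}
\]
Hence $|\langle g,w_S\rangle|^2/Z$ is the law of a random set $S$ which contains
the elements of $N$ independently. Writing $b_i/2=t+\ii t'$, the element $i$
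belongs to $S$ with probability
\[
\frac{|\sinh(b_i/2)|^2}{|\cosh(b_i/2)|^2+|\sinh(b_i/2)|^2}
=\frac{\sinh^2t+\sin^2t'}{\cosh2t}\le\tanh^2t+t'^2\le\frac{|b_i|^2}4 .
\]
Since $|\zeta|^2\le\frac12$, the bounds (\ref{eq:lam}) give
\[
\EE|S|\le\tfrac14\big(a\lambda_1^2+n\lambda_0^2+2n\theta^2\big)\le\frac{16n}{r^4}.
\]
Therefore
\[
\Pr(|S|>d)\le e^{-d}\,\EE e^{|S|}\le\exp\big(-d+(e-1)\EE|S|\big)\le e^{-2n/r^4}.
\]
The signs $\epsilon_j$ are orthonormal. So the part of $G_{\zeta,\theta}$ of
degree greater than $d$ has squared norm at most $MZe^{-2n/r^4}$ in
$L^2(\Omega\times2^N)$. The $L^1$ norm is at most the $L^2$ norm, whence
\begin{equation}\label{eq:seg}
\dist(G_{\zeta,\theta},W)\le e^{-n/r^4}\qquad(\zeta\in J,\ |\theta|\le5/r^2).
\end{equation}

\medskip\noindent\textit{Step 5: analytic continuation.}
Fix $|\theta|\le5/r^2$ and $|\tau|\le\pi r^3$. By the Hahn--Banach theorem there
is a linear form $\phi$ of norm at most $1$, vanishing on $W$, with
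\[
\phi(G_{3/4+\ii\tau,\theta})=\dist(G_{3/4+\ii\tau,\theta},W).
\]
The function $\Phi(\zeta)=\phi(G_{\zeta,\theta})$ is entire. By (\ref{eq:strip})
and (\ref{eq:seg}), we may apply (\ref{eq:two}) with $\kappa=e^{-n/r^4}$. As
$2\pi|\tau|+\pi\le21r^3$ and $r^4\le e^{r^3}$, we obtain
\begin{equation}\label{eq:cont}
\dist(G_{3/4+\ii\tau,\theta},W)\le\exp\big(-ne^{-22r^3}\big).
\end{equation}

\medskip\noindent\textit{Step 6: Fourier inversion.}
Let $\varphi_1,\varphi_2\in[-\pi,\pi]$. As $\tau$ runs over
$(\varphi_1+2\pi\mathbb Z)/\lambda$, the number $\theta=\varphi_2+\lambda_0\tau$
runs over an arithmetic progression of step $2\pi\lambda_0/\lambda$. We can thus
choose $\tau$ so that $|\theta|\le\pi\lambda_0/\lambda$. By (\ref{eq:lam}), this
choice satisfies
\[
|\theta|\le5/r^2,\qquad |\tau|\le2\pi/\lambda_0\le\pi r^3,
\]
so that (\ref{eq:cont}) applies. Because $y_A$ is integer-valued,
\[
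g_{A,3/4+\ii\tau,\theta}=e^{3V_A/4}\,e^{\ii(\varphi_1y_A+\varphi_2z)}
\qquad\text{for all }A .
\]
Now average over $\varphi_1,\varphi_2\in\{2\pi j/(n+1):|j|\le n/2\}$. The values
of $y_A$ and $z$ are integers of modulus at most $n$, so the right-hand side
averages to $e^{3V_A/4}\one[y_A=z=0]=\one[y_A=z=0]$. Hence $F$ is an average of
functions satisfying (\ref{eq:cont}). With (\ref{eq:F}), this gives
\[
\dist(F,W)\le\exp\big(-ne^{-22r^3}\big)\le\eta\|F\| .
\]
Take $q\in W$ with $\EE\|F-q\|_1\le\eta\,\EE\|F\|_1$. Since $F$ is real, we may
replace $q$ by its real part. As $\EE\|F\|_1>0$, there is a point of $\Omega$ at
which $F\ne0$ and $\|F-q\|_1\le\eta\|F\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We begin with (ii) and (iii). Suppose first that $2r^5$ divides $n$, and take
$F,q,d,\eta$ from Lemma~\ref{lem:conc}. Let $\mu$ be the middle-slice capacity
which equals $1$ on the level $n/2$ exactly where $\chi F>0$. Then
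$\langle\chi F,\mu-\frac12\rangle=\frac12\|F\|_1$. If $0\le k<n-d$, then $\chi q$
is orthogonal to $\PP_k$, which contains the constants. So for every
$\xi\in\PP_k$,
\[
(1+\eta)\|F\|_1\,\|\mu-\xi\|_\infty\ge\langle\chi q,\mu-\xi\rangle
=\langle\chi q,\mu-\tfrac12\rangle\ge\tfrac12(1-\eta)\|F\|_1 .
\]
It follows that $e_k(\mu)\ge\frac12-\eta$.

For a general $n\ge4r^5$, let $n'\ge n/2$ be the largest multiple of $2r^5$ not
exceeding $n$. Let $\mu'$ be the capacity just constructed on
$N'=\{1,\ldots,n'\}$. Fix $H\subseteq N\setminus N'$ with
$|H|=\lfloor(n-n')/2\rfloor$. Since $n'/2+|H|=\lfloor n/2\rfloor$, there is a
middle-slice capacity $\mu$ on $N$ with $\mu(B\cup H)=\mu'(B)$ for all
$B\subseteq N'$. Restriction to the sets $B\cup H$ does not increase the degree,
so $e_k(\mu)\ge e_k(\mu')$. Consequently,
\begin{equation}\label{eq:gen}
e_k(\mu)\ge\frac12-8(n+1)^3\exp\Big(-\frac n2e^{-22r^3}\Big)
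\qquad\text{if }\ 0\le k\le n-2r^5-\frac{30n}{r^4}.
\end{equation}
To get (ii), fix $r\ge2$ with $30/r^4\le\varepsilon/2$. To get (iii), take
$r=\lfloor(\frac1{66}\log n)^{1/3}\rfloor$. Then $e^{-22r^3}\ge n^{-1/3}$ and
$2r^5+30n/r^4=O(n/(\log n)^{4/3})$.

We turn to (i), and write $t=\lfloor n/2\rfloor$. The subsets of
$\{1,\ldots,2t\}$ containing exactly one element of each pair $\{2i-1,2i\}$ form a
cube of dimension $t$ inside the level $t$. Take a middle-slice capacity equal to
the parity function on this cube. If $k<t$, any $\xi\in\PP_k$ has degree less than
$t$ on the cube. Its averages over the even and the odd points are then equal, so
its error is at least $1/2$.

Now let $k\ge t$. The function $e_k$ is convex, so it suffices to consider a
$\{0,1\}$-valued $\mu\in\NC(N)$. Put
\[
f(B)=|B|-t-\frac12+(n+1)\Bigg(\sum_{\substack{|A|\le t\\ \mu(A)=1}}\one[A\subseteq B]
-\sum_{\substack{|A|>t\\ \mu(A)=0}}\one[B\subseteq A]\Bigg).
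\]
The terms of the two sums have degrees $|A|\le t$ and $n-|A|\le t$ respectively,
so $f\in\PP_t$. Suppose that $\mu(B)=1$. The second sum vanishes by monotonicity,
and either $|B|>t$ or the first sum is at least $1$. Hence $f(B)\ge\frac12$. In
the same way, $\mu(B)=0$ implies $f(B)\le-\frac12$. Since
$\|f\|_\infty\le(n+1)2^n$, the function $\xi=\frac12+f/((n+1)2^{n+1})$ has error
at most $\frac12-2^{-n-2}/(n+1)$.
\end{proof}

\section{Bounds for $k$ close to $n$}
To show that $o(\sqrt n)$ levels can always be removed, we need two more estimates
for functions of low degree. The second uses the formula for the derivatives of
the heat semigroup due to Ivanisvili, van Handel and Volberg \cite{ihv20}.

\begin{lemma}\label{lem:XD}
If $d\ge1$ and $q\in\PP_d$, then $\|Xq\|_1\le5\sqrt{dn}\,\|q\|_1$ and
$\|Dq\|_1\le13\,d\sqrt n\,\|q\|_1$.
\end{lemma}

\begin{proof}
Assume $\|q\|_1=1$, and put $t=\sqrt{8dn}$. We have $\EE X^4\le3n^2$. By
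H\"older's inequality and (\ref{eq:known}),
\[
\|Xq\|_1\le t+\|q\|_2\,(\EE X^4)^{1/4}\Pr(|X|>t)^{1/4}
\le\sqrt{8dn}+6^{1/4}\sqrt n\le5\sqrt{dn}.
\]

Let $\rho=e^{-1/(2d^2)}$ and $T=\rho^L$. Identifying $2^N$ with $\{-1,1\}^n$, we
have $Tq(x)=\EE[q(Y)\mid x]$, where $Y$ has conditional law
$\prod_i\frac12(1+\rho x_iY_i)$. Differentiating this kernel gives
\[
\rho\,TDq(x)=DTq(x)=\rho\,\EE\Big[q(Y)\sum_i\frac{Y_i}{1+\rho x_iY_i}\Bigm|x\Big].
\]
When $x$ is uniform, so is $Y$. The variables $1/(1+\rho x_iY_i)$ are then
independent of each other and of $Y$, with mean $1$ and variance
$\rho^2/(1-\rho^2)\le2d^2$. Therefore
\[
\|TDq\|_1\le\|Xq\|_1+d\sqrt{2n}.
\]
The operators $e^{-vL}$, $v\ge0$, are contractions of $L^1$. So (\ref{eq:known})
gives $\|f-Tf\|_1\le\|Lf\|_1/(2d^2)\le\frac12\|f\|_1$ for $f\in\PP_d$. Taking
$f=Dq$ yields $\|Dq\|_1\le2\|TDq\|_1\le13\,d\sqrt n$.
\end{proof}

\begin{theorem}\label{th:top}
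For $1\le s\le n$, we have $E(n,n-s)\le38\,s/\sqrt n$.
\end{theorem}

\begin{proof}
We may assume $s\le\sqrt n$. Let $\mu\in\NC(N)$ and $q\in\PP_{s-1}$ with
$\|q\|_1\le1$. Write $\psi=\chi q=\psi_+-\psi_-$ in positive and negative parts.
Consider the positive operator $Kf(B)=\frac2n\sum_{i\in B}f(B\setminus\{i\})$.
For $i\in B$ we have $q(B\setminus\{i\})=q(B)-2\partial_iq(B)$. Moreover
$2\sum_{i\in B}\partial_iq(B)=(D+L)q(B)$. Hence
\[
R:=K\psi+\psi=\frac\chi n\big(2Dq+2Lq-Xq\big).
\]
From $-\psi=K\psi-R$ we deduce $\psi_-\le K\psi_++|R|$. The function $1-\mu$ is
nonincreasing with values in $[0,1]$, and $\frac2n(n-|B|)=1-X/n$. It follows that
\begin{align*}
\langle\psi_-,1-\mu\rangle&\le\langle K\psi_+,1-\mu\rangle+\|R\|_1\\
&\le\big\langle\psi_+,(1-X/n)(1-\mu)\big\rangle+\|R\|_1
\le\langle\psi_+,1-\mu\rangle+\frac{\|Xq\|_1}n+\|R\|_1 .
\end{align*}
Since $\langle\psi,1\rangle=0$, Lemma~\ref{lem:XD} and (\ref{eq:known}) give
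\[
\langle\psi,\mu\rangle\le\frac2n\big(\|Xq\|_1+\|Lq\|_1+\|Dq\|_1\big)
\le\frac2n\big(5\sqrt{sn}+s^2+13s\sqrt n\big)\le\frac{38s}{\sqrt n}.
\]
We conclude by (\ref{eq:dual}).
\end{proof}

Theorems~\ref{th:main} and~\ref{th:top} have the following consequence for Boolean
functions. The $\delta$-approximate degree of $\mu$ is the least $k$ with
$e_k(\mu)\le\delta$.

\begin{corollary}
Fix $0<\delta<1/2$. For $n$ large enough, the largest $\delta$-approximate degree
of a monotone Boolean function of $n$ variables lies between
$n-C_0n/(\log n)^{4/3}$ and $n-\lfloor\delta\sqrt n/38\rfloor$. In particular, it
is $n-o(n)$.
\end{corollary}

\begin{remark}
We have not located the transition from $0$ to $1/2$ within the range
$\sqrt n\lesssim n-k\lesssim n/(\log n)^{4/3}$, and we do not claim that the
exponent $4/3$ is optimal.
\end{remark}

\section{Bounds for $k$-additive and $p$-symmetric capacities}
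In applications the approximation is often required to be a normalized capacity
itself. For $1\le k\le n$, let
\[
E^+(n,k)=\max_{\mu\in\NC(N)}\ \min_{\nu\in\NC(N)\cap\PP_k}\|\mu-\nu\|_\infty .
\]
This is the Hausdorff distance between the polytope of normalized capacities and
the polytope of $k$-additive ones. Unlike $E(n,k)$, it is never small for $k<n$.

\begin{proposition}\label{prop:cap}
We have $E^+(n,k)\ge1/4$ whenever $1\le k<n$. Moreover, as $n\to\infty$:
\begin{enumerate}
\item[(i)] $E^+(n,k)\to1/4$ if $1\le n-k=o(n^{1/6})$;
\item[(ii)] $E^+(n,k)\to1/2$ if $5\sqrt n\log n\le k\le n-C_0n/(\log n)^{4/3}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $t=\lfloor(n-1)/2\rfloor$, and let $\nu\in\NC(N)\cap\PP_{n-1}$ approximate
$\mu_t$. As in \cite{grmi15}, we average over the permutations of $N$, which does
not increase the error. So we may assume $\nu=\sum_j\delta_j\mu_j$, with
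$\delta_j\ge0$ and $\sum_j\delta_j=1$. Then
\[
0=m^\nu(N)=\sum_{j=0}^{n-1}(-1)^{n-1-j}\binom{n-1}{j}\delta_j .
\]
The largest binomial coefficient here is that of $j=t$, so
$\delta_t\le1-\delta_t$. Between the levels $t$ and $t+1$, the capacity $\nu$ thus
increases by at most $1/2$, while $\mu_t$ increases by $1$. The error is therefore
at least $1/4$.

\medskip
(i) Put $s=n-k$, fix $0<\gamma<1/4$, and let $\mu\in\NC(N)$. The function
\[
\bar\mu(B)=\Big(\mu-\frac{L\mu}n\Big)(B)
=\frac1{2n}\sum_i\big(\mu(B\cup\{i\})+\mu(B\setminus\{i\})\big)
\]
is nondecreasing with values in $[0,1]$. It satisfies
\[
|\bar\mu(B)-\mu(B)|\le\frac{\max(|B|,n-|B|)}{2n}=\frac14+\frac{|X(B)|}{4n}.
\]
Let $\nu_0(\varnothing)=0$ and $\nu_0(N)=1$. On the other sets, let $\nu_0$ be the
median of $\mu-\frac14-\gamma$, $\bar\mu$ and $\mu+\frac14+\gamma$. Then
$\nu_0\in\NC(N)$ and $\|\nu_0-\mu\|_\infty\le\frac14+\gamma$. Also
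$\nu_0=\bar\mu$ wherever $|X|\le4\gamma n$.

For $q\in\PP_{s-1}$, expansion in the basis $(w_S)$ gives
$\langle\chi q,\bar\mu\rangle=\langle\chi Lq,\mu\rangle/n$. We bound this term by
Theorem~\ref{th:top}, (\ref{eq:dual}) and (\ref{eq:known}). We bound
$\langle\chi q,\nu_0-\bar\mu\rangle$ by $\|q\|_2\Pr(|X|>4\gamma n)^{1/2}$. The
result is
\begin{equation}\label{eq:beta}
\langle\psi,\nu_0\rangle\le\beta\|\psi\|_1\quad(\psi\in\PP_k^\perp),\qquad
\beta=\frac{38s^3}{n^{3/2}}+\sqrt2\,e^{s-4\gamma^2n}=o(1/n).
\end{equation}

Next we claim that for every nonzero $\psi\in\PP_k^\perp$, there is
$\nu\in\NC(N)$ with $\langle\psi,\nu\rangle\le-\|\psi\|_1/(2n+2)$. Indeed, for
$0\le j\le n$ let
\[
f_j(B)=\one[\,|B|>j\,]+\one[\,|B|=j,\ \psi(B)<0\,].
\]
Each $f_j$ is a normalized capacity or a constant, and
$\sum_jf_j(B)=|B|+\one[\psi(B)<0]$. Since $\psi$ is orthogonal to $\PP_1$, we get
$\sum_j\langle\psi,f_j\rangle=-\|\psi\|_1/2$. The smallest term of this sum is
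negative, so it comes from a nonconstant $f_j$. This proves the claim.

Put $\beta'=(2n+2)\beta=o(1)$. By (\ref{eq:beta}) and the claim, no
$\psi\in\PP_k^\perp$ is strictly positive on the whole compact convex set
$\nu_0+\beta'\NC(N)$. By the separation theorem, this set contains an element
$\nu_0+\beta'\nu$ of $\PP_k$. Then $(\nu_0+\beta'\nu)/(1+\beta')$ is a
$k$-additive normalized capacity, at distance at most $\frac14+\gamma+\beta'$ from
$\mu$. Since $\beta'$ does not depend on $\mu$ and $\gamma$ is arbitrary, (i)
follows.

\medskip
(ii) The lower bound comes from Theorem~\ref{th:main}, as $E^+\ge E$. For the
upper bound, let $b=\lceil2\sqrt n\log n\rceil$, let $T_b$ be the Chebyshev
polynomial of degree $b$, and put
\[
P(j)=T_b\Big(\frac{n-j}{n-1}\Big)\Big/\,T_b\Big(\frac n{n-1}\Big).
\]
For large $n$ the denominator is at least $\frac12(1+\sqrt{2/n})^b\ge n$. Thus
$P(0)=1$ and $|P(j)|\le1/n$ for $1\le j\le n-1$. Let
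$\nu=\sum_{j=0}^{n-1}\delta_j\mu_j$, where the weights $\delta_j$ are proportional
to $P(j)^2+P(n-1-j)^2$ and sum to $1$. Then $\nu$ is a normalized capacity, and is
a polynomial in $|B|$ of degree at most $2b+1\le k$. Both $\delta_0$ and
$\delta_{n-1}$ are at least $n/(2n+2)$, so $|\nu(B)-\frac12|\le1/(2n+2)$ for
$B\ne\varnothing,N$. Hence $\nu$ is within $\frac12+\frac1{2n+2}$ of every
normalized capacity.
\end{proof}

Following \cite{mgg02}, call $A\subseteq N$ a \textit{subset of indifference} for
$\mu$ if $\mu$ is invariant under the permutations of $A$. A $p$-symmetric
capacity admits a partition of $N$ into $p$ such subsets. The bounds of the
M\"obius inverse are already attained on symmetric capacities \cite{grmi15}.
Together with Theorem~\ref{th:main}, our last result shows that the situation is
very different when many levels are removed.

\begin{proposition}\label{prop:sym}
There is an absolute constant $C$ such that $e_{n-s}(\mu)\le C\sqrt{ps/n}$ for
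every $p$-symmetric $\mu\in\NC(N)$ and every $1\le s\le n$.
\end{proposition}

\begin{proof}
Suppose first that $\mu$ is symmetric. By convexity we may take $\mu=\mu_j$, and
we may assume $s\le n/100$. Let $q\in\PP_{s-1}$ with $\|q\|_1\le1$, and put
$u_l=2^{-n}\sum_{|B|=l}q(B)$. Since $\sum_l(-1)^lu_l=0$, there is a factorization
\[
\sum_{l=0}^nu_lY^l=(1+Y)\sum_{l=0}^{n-1}v_lY^l,\qquad\text{with}\quad
|v_j|=\Big|\sum_{l>j}(-1)^lu_l\Big|=|\langle\chi q,\mu_j\rangle| .
\]
Let $U(\theta)=\langle q,e^{\ii\theta X}\rangle=\sum_lu_le^{\ii(2l-n)\theta}$.
Setting $Y=e^{2\ii\theta}$ gives
\[
|v_j|\le\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\frac{|U(\theta)|}{\cos\theta}\,d\theta .
\]
Clearly $|U|\le1$. Also $e^{\ii\theta X}=\prod_i(\cos\theta+\ii x_i\sin\theta)$,
and $\binom nl\le2\binom{n-1}l$ for $l<s$. By the Cauchy--Schwarz inequality and
(\ref{eq:known}),
\[
\frac{|U(\theta)|^2}{\cos^2\theta}
\le2e^{2s}\sum_{l<s}\binom{n-1}l\sin^{2l}\theta\,\cos^{2(n-1-l)}\theta
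\le2e^{3s}\big(\cos^2\theta+e^{-1}\sin^2\theta\big)^{n-1}
\le2e^{3s-n\theta^2/5}.
\]
Hence the integrand is at most $2$ for $|\theta|\le\sqrt{30s/n}$, and at most
$\sqrt2\,e^{-n\theta^2/20}$ elsewhere. This gives $|v_j|\le C\sqrt{s/n}$, and
(\ref{eq:dual}) settles the symmetric case. We take $C\ge5$, so that the bound is
trivial for $s>n/100$.

In general, $\mu$ has a subset of indifference $A$ of size $a\ge n/p$, and we may
assume $s\le a$. For each $H\subseteq N\setminus A$, the function
$B\mapsto\mu(B\cup H)$ on $2^A$ is symmetric and nondecreasing, with values in
$[0,1]$. Up to an additive constant, it is a multiple of a symmetric normalized
capacity by a factor in $[0,1]$. So it lies within $C\sqrt{s/a}$ of some $\xi_H$
of degree at most $a-s$. The function
$B\mapsto\sum_H\one[B\setminus A=H]\,\xi_H(B\cap A)$ has degree at most $n-s$, and
it is within $C\sqrt{ps/n}$ of $\mu$.
\end{proof}

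\end{document}
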